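# Blind-spot Prediction in Two-dimensional Autoregressive Models: Optimal Regret on Bounded Periodic Images and Gaussian Least Squares without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-sided autoregression with $d$ coefficients, each pixel is used once as a response and up to $d$ times as a covariate. Hat values miss this feedback, and no ordering of the pixels makes the errors a martingale. We determine how much such a model can overfit a bounded image with periodic or zero-padded boundary. For every neighborhood, we construct a polynomial-time predictor that never reads the pixel it predicts, and whose total squared error exceeds the least squares residual sum of squares by $O(d)$. No probabilistic assumption or bound on the coefficients is needed, and the order $d$ is optimal in the periodic case. Without padding, the excess is $O(d^2)$, provided the residual sum of squares exceeds a constant times the number of border pixels.

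We also bound the in-sample error of ordinary least squares for Gaussian fields with constant conditional variance $\sigma^2$, without any mixing condition. For a correctly specified periodic model on $N>2d$ pixels, the expected total error is at most $2d\sigma^2/(1-2d/N)$. On windows that are wider than the neighborhood by a factor of order $\log d$, it is $O(\Gamma d\sigma^2)$ under every boundary condition, where $\Gamma$ is the norm of the normalized precision matrix.

**Keywords:** Degrees of freedom; Leverage score; Markov random field; Pseudo-likelihood; Universal prediction

## 1 Introduction

A two-dimensional (2D) autoregressive (AR) model explains a pixel by a linear combination of the pixels around it. Such models go back to Whittle (1954) and Besag (1974), and they are used to describe textures, restore images and flag anomalies. They are usually fitted to one image by ordinary least squares (OLS), which for Gaussian fields is the pseudo-likelihood method of Besag (1975).

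Huang et al. (2025) accelerate this fit by approximating its leverage scores, and use the scores to detect anomalies. They define leverage as the derivative of a fitted pixel with respect to the observed pixel, and evaluate it as a diagonal entry of the hat matrix. That evaluation holds the covariates fixed, although they contain the same pixel. The distinction matters: with two coefficients and $N$ pixels, the hat values sum to 2, while the full derivatives can sum to about $N/(4\pi)$. We therefore ask whether the accuracy of a fitted AR model is real. **Can it be matched by a predictor that does not see the pixel it predicts?**

One line of earlier work studies the fit under a probability model. Asymptotic results are given by Guyon (1995) and Comets and Janžura (1998). Verzelen (2010a) proves finite-sample bounds for stationary Gaussian fields on a torus. His bounds concern prediction on an independent copy and grow with the largest eigenvalue of the covariance matrix. Verzelen (2010b) leaves finite-sample bounds on planar windows open. For Ising models, Chatterjee (2007) and Dagan et al. (2021) give single-sample guarantees under norm bounds on the interactions. For causal time series, Simchowitz et al. (2018) avoid mixing by martingale arguments, which two-sided neighborhoods do not allow.

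A second line of work makes no probabilistic assumption. Sequential linear prediction has regret $O(d\log N)$ against coefficients of bounded norm (Vovk, 2001; Azoury and Warmuth, 2001). When the covariates do not contain the responses, Forster and Warmuth (2002) attain leave-one-out regret $O(d)$ against all coefficients. Theirs is the closest predecessor of our main theorem. For two-sided contexts over finite alphabets, Weissman et al. (2005) obtain denoising regret of order $\sqrt N$, times a factor exponential in the context size.

In this paper, we show that the optimal regret of two-sided linear prediction is of order $d$, for bounded periodic images of any dimension and any neighborhood. To our knowledge, no regret bound independent of $N$ was known for this problem. The result does not follow from counting parameters: with a second image channel, regret of order $d^2$ is unavoidable for some neighborhoods. We deduce a risk bound for every bounded random field on a torus. The same method bounds the in-sample error of OLS for Gaussian fields, on tori and on windows, with no dependence on the largest covariance eigenvalue.

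Methodologically, we add a multiple of the gradient of a log-determinant to the ridge residual. This correction is strong when the Gram matrix is nearly singular, which is when feedback can be large. It is a version, for overlapping patches, of the shrinkage direction of Efron and Morris (1972). Choosing a prediction as a zero of a continuous function is borrowed from defensive forecasting (Vovk et al., 2005). The Gaussian proofs use the identity of Stein (1981).

Section 2 introduces the model. Section 3 derives the full leverage scores and presents the algorithm. Section 4 states the guarantees, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(h)}$ for the Schatten $h$-norm. The image equal to 1 at $t$ and 0 elsewhere is $e_t$, and $\partial_t=\partial/\partial y_t$. The letter $C$ denotes absolute constants.

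### 2.1 Two-dimensional autoregressive model

Let $\Lambda$ be a set of $N$ response sites and $L$ a set of $d\ge1$ nonzero offsets.

**Definition 1 (Boundary settings).**

- **(P) Periodic.** $\Lambda$ is a finite abelian group, such as $\mathbb Z_m\times\mathbb Z_n$, and $L\subset\Lambda$.
- **(W) Window.** $\Lambda$ and $L$ are subsets of $\mathbb Z^\nu$, and the image is given on $\Lambda^+=\Lambda\cup(\Lambda+L)\cup(\Lambda-L)$. Put $\Lambda^\circ=\{t\in\Lambda:t\pm u\in\Lambda\text{ for all }u\in L\}$. The border size is $b=|\Lambda^+\setminus\Lambda^\circ|$.

In (W), the sumset inequality $|\Lambda+(L\cup\{0\})|\ge N+d$ gives $b\ge d$. For an $m\times n$ window and a rectangular neighborhood of order $(p,q)$, with $m\ge2p$ and $n\ge2q$, we have $b=4(pn+qm)$.

The design matrix is $X=(y_{t+u})_{t\in\Lambda,u\in L}$. Norms of images are taken over $\Lambda$. The OLS fit is $\hat y=X\hat\beta$, and
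$$\mathrm{RSS}=\min_{\beta\in\mathbb R^L}\|y-X\beta\|^2 .$$
Huang et al. (2025) use (W). Zero padding, which gives the Yule–Walker criterion, is a case of (P): place the image in a sufficiently large torus.

**Definition 2 (Blind-spot predictor).** A map $y\mapsto(f_t(y))_{t\in\Lambda}$ is a *blind-spot predictor* if $f_t$ does not depend on $y_t$. Its *regret* at $y$ is $\|y-f(y)\|^2-\mathrm{RSS}$.

The name comes from self-supervised denoising (Krull et al., 2019). For a random image, the best blind-spot predictor is the conditional mean. We write
$$\mu_t=\mathbb E(y_t\mid y_s,\ s\ne t),\qquad \varepsilon=y-\mu .$$
The model is *correctly specified* if $\mu=X\beta^*$ for some $\beta^*$.

Our target is $\mu$. In a noncausal model driven by Gaussian white noise, OLS need not estimate the generating coefficients consistently (Whittle, 1954). Such a model is still correctly specified in our sense once $L$ contains all nonzero differences of the offsets in its filter.

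### 2.2 Leverage score

The *hat value* of pixel $t$ is $H_{tt}$, where $H=X(X^TX)^{-1}X^T$. We call $l(t)=\partial_t\hat y_t$, with $X$ allowed to vary with $y$, the *full leverage score*. Its sum is the divergence that defines degrees of freedom in Efron (2004).

## 3 Main algorithm

### 3.1 Exact leverage scores

**Proposition 1 (Full leverage scores).** *Suppose $X$ has full column rank. Put $S=(X^TX)^{-1}$ and $r=y-\hat y$. Then*
$$l(t)=H_{tt}-\sum_{u\in L}\hat\beta_uH_{t,t-u}+\sum_{u\in L}(XS)_{t,u}\,r_{t-u},\tag{1}$$
*where terms with $t-u\notin\Lambda$ are omitted. In (P),*
$$\sum_t|l(t)|\le2\|r\|\sqrt{d\operatorname{tr}S}.\tag{2}$$
*Both statements hold for ridge regression, for every $X$, with $S=(X^TX+\lambda I)^{-1}$, $\lambda>0$, and $H=XSX^T$.*

**Example 1.** Take $\Lambda=\mathbb Z_N$ with $4\mid N$ and $N\ge8$, and $L=\{\pm1\}$. Let $A$ average the two neighbors, and put $m_j=y^TA^jy$. The two OLS coefficients are equal, so $\hat y=(m_1/m_2)Ay$ and $\sum_tl(t)=2-2m_1m_3/m_2^2$. Choose
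$$y_t=\eta/\sqrt2+\cos\{(\pi/2+2\pi/N)t\},\qquad\eta=\sin(2\pi/N).$$
Then $m_j=\frac N2\{\eta^2+(-\eta)^j\}$, and
$$\sum_tl(t)=2+\frac{(1-\eta)^2}{2\eta}\sim\frac N{4\pi}.$$

### 3.2 Corrected residuals

By (2), large feedback requires a large value of $\operatorname{tr}S$. Some filter then nearly annihilates the image, and that filter can itself be used for prediction. The following correction does this automatically.

Put $L_0=L\cup\{0\}$ and $k=d+1$. Let $\iota\in\mathbb R^{L_0}$ be the unit vector at offset 0. Define
$$Z=(y_{t+u})_{t\in\Lambda,u\in L_0},\qquad G=Z^TZ+25I,\qquad S=G^{-1},$$
$$a=\frac{S\iota}{S_{00}},\qquad r=Za,\qquad g_t=\tfrac12\,\partial_t\log\det G,\qquad\kappa=\frac{\operatorname{tr}S}{kS_{00}}.\tag{3}$$
Thus $r$ is the ridge residual. The *corrected residual* is
$$F(y)=r+\omega\kappa g,\qquad\omega=1\text{ in (P)},\quad\omega=k\text{ in (W)}.\tag{4}$$

**Algorithm 1** Blind-spot AR prediction

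**Input:** an image $y$, a support set $L$, and intervals $J_t$ of length $M$, where $J_t$ does not depend on $y_t$.

*Step 1.* Divide the image and the intervals by $M$, so that $J_t=[\alpha_t,\alpha_t+1]$.

*Step 2.* For each $t$, let $\varphi_t(x)$ be $F_t$ evaluated on the image with $y_t$ replaced by $x$.

*Step 3.* If $\varphi_t(\alpha_t)\ge0$, set $f_t=\alpha_t$. Otherwise, if $\varphi_t(\alpha_t+1)\le0$, set $f_t=\alpha_t+1$. Otherwise, bisect $J_t$ until a point $f_t$ with $|\varphi_t(f_t)|\le1/N$ is found.

**Output:** the predictions, multiplied by $M$.

The function $\varphi_t$ is continuous and does not depend on $y_t$. Hence the algorithm terminates and defines a blind-spot predictor.

For images with values in $[-1,1]$, take $J_t=[-1,1]$. Once $G$ is formed, one evaluation of $\varphi_t$ costs $O(d^3)$ operations. Since $25I\preceq G\preceq(25+Nk)I$, the derivative of $\varphi_t$ is bounded by a polynomial in $Nk$. The total cost is therefore $O(Nd^3\log(Nk))$ arithmetic operations.

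## 4 Theoretical results

### 4.1 Arbitrary images

**Theorem 1 (Regret).** *Suppose $y_t\in J_t$ for all $t\in\Lambda$, and let $f$ be the output of Algorithm 1.*

*(a) In (P),*
$$\|y-f\|^2\le\mathrm{RSS}+CM^2d .$$

*(b) In (W),*
$$\|y-f\|^2\le\max\{CM^2b,\ \mathrm{RSS}+CM^2d^2\}.$$

The constant does not depend on the image, its size, its dimension or the shape of $L$. The competing coefficients are chosen after seeing every pixel and may be arbitrarily large.

**Theorem 2 (Lower bounds).**

*(a) In (P), for every $\Lambda$ and $L$, every blind-spot predictor has regret at least $d/10$ at some image with values in $\{\pm1\}$.*

*(b) Let $\Lambda=\mathbb Z_n^2$ with $n\ge2$, and let $L$ consist of the $d=2n-2$ nonzero offsets on the two axes. Consider two-channel images with values in $[-1,1]$, each channel being regressed on the $L$-neighbors in both channels. Every blind-spot predictor has regret at least $d^2/4$ at some such image.*

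Thus the minimax regret for periodic images with values in $[-1,1]$ is $\Theta(d)$ for every neighborhood. This covers the three-dimensional AR model proposed by Huang et al. (2025). By part (b), it does not extend to their proposed vector AR model with arbitrary neighborhoods.

**Corollary 1 (Arbitrary random fields).** *In (P), let $y$ be any square-integrable random image.*

*(a) If $y$ takes values in $[-1,1]$, Algorithm 1 with $J_t=[-1,1]$ satisfies*
$$\mathbb E\|f-\mu\|^2\le\min_\beta\mathbb E\|X\beta-\mu\|^2+Cd .$$

*(b) Suppose the model is correctly specified. If $|\varepsilon_t|\le K$ for all $t$, then OLS satisfies $\mathbb E\|\hat y-\mu\|^2\le CK^2d$. If only $\mathbb E\exp(\varepsilon_t^2/K^2)\le2$ for all $t$, the bound is $CK^2d\log(2N)$.*

Neither part assumes stationarity or mixing. Part (b) does not bound the size of $y$.

### 4.2 Gaussian fields

**Theorem 3 (Torus).** *In (P), let $N>2d$. Let $y$ be Gaussian, with any mean, and with $\operatorname{Var}(\varepsilon_t)=\sigma^2>0$ for all $t$. Put $\gamma=(1-2d/N)^{-1}$ and $R=N^{-1}\min_\beta\mathbb E\|y-X\beta\|^2$. Then*
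$$\mathbb E\operatorname{tr}(X^TX)^{-1}\le\frac{\gamma^2d}{N\sigma^2},\qquad
\mathbb E\|\hat y-\mu\|^2\le\min_\beta\mathbb E\|X\beta-\mu\|^2+4\gamma d\sigma\sqrt R .$$
*If the model is correctly specified, then*
$$\mathbb E\|\hat y-\mu\|^2\le2\gamma d\sigma^2,\qquad\mathbb E\|\hat\beta-\beta^*\|\le\sqrt2\,\gamma^{3/2}\frac d{\sqrt N}.$$

**Theorem 4 (Window).** *In (W), fix arbitrary values for the pixels outside $\Lambda$. Let $y_\Lambda$ be Gaussian, with any mean and with a precision matrix $Q$ whose diagonal entries equal $\sigma^{-2}$. Put $\Gamma=\sigma^2\|Q\|$ and $h_0=\lceil\log(2d)\rceil$. If $N\ge14h_0b$, then*
$$\mathbb E\|\hat y-\mu\|^2\le\mathbb E\min_\beta\|X\beta-\mu\|^2+(4\Gamma+8)\sigma^2d .$$
*If the model is correctly specified, then also $\mathbb E\|\hat\beta-\beta^*\|\le17\Gamma\sqrt{h_0d/N}$.*

For a rectangular window, the size condition reads $p/m+q/n\le1/(56h_0)$. Hence an image of order $d\log^2d$ pixels suffices. Fields on the whole lattice are covered by conditioning on the pixels outside $\Lambda$.

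A correctly specified model has $\Gamma\le1+\|\beta^*\|_1$. The discrete Gaussian free field has $\Gamma\le2$, although its largest covariance eigenvalue diverges with the window. An arbitrary fixed scene observed in Gaussian white noise has $\Gamma=1$.

### 4.3 Order selection

These bounds can be combined with the rule of Lepski (1990).

**Corollary 2.** *Consider finitely many nested supports $L_1\subset L_2\subset\cdots$ on the same $\Lambda$, with $L_{j^*}$ correctly specified. Suppose a number $B$ is known such that $\mathbb E\|\hat y_j-\mu\|^2\le B|L_j|$ for $j\ge j^*$. For $0<\delta<1$, put $\theta_j=2Bj^2|L_j|/\delta$. Let $\hat\jmath$ be the smallest $j$ with $\mathrm{RSS}_j-\mathrm{RSS}_i\le\theta_i$ for all $i>j$. With probability at least $1-\delta$,*
$$\hat\jmath\le j^*\quad\text{and}\quad\|\hat y_{\hat\jmath}-\mu\|^2\le4\theta_{j^*}.$$

If the support sizes double, the factor $j^{*2}$ is a squared logarithm of the true size.

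## 5 Discussion

On bounded periodic images, using each pixel as both response and covariate costs only a constant factor in regret compared with ordinary regression. This holds even though the full leverage scores of OLS can be very large.

Several limitations remain. The constant in Theorem 1 is large, and Algorithm 1 is slower than the subsampling method of Huang et al. (2025). We report no numerical experiments. The risk bounds concern the observed image and the coefficients, not the use of a fitted filter on an independent image. Finally, on unpadded windows we obtain order $d$ only under the Gaussian assumptions of Theorem 4, with the factor $\Gamma$. The optimal regret for arbitrary images on such windows remains open.

## Appendix: Proofs

### A.1 Patch matrices

Let $U$ be $L$ or $L_0$, and let $\lambda>0$. In this subsection,
$$Z=(y_{t+u})_{t\in\Lambda,u\in U},\qquad S=(Z^TZ+\lambda I)^{-1},\qquad\tau=\operatorname{tr}S .$$
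Then $\|ZS^{1/2}\|\le1$ and $\|ZS\|_F^2\le\tau$.

For $t\in\Lambda$, the matrix $E_t=\partial_tZ$ has a 1 in position $(t-u,u)$ whenever $t-u\in\Lambda$, and zeros elsewhere. So $\Pi_t=E_t^TE_t$ is a coordinate projection. It equals $I$ in (P), and for $t\in\Lambda^\circ$ in (W). Put
$$P_t=E_t^TZ,\qquad g_t=\operatorname{tr}(P_tS),\qquad\pi_t=\|S^{1/2}P_tS^{1/2}\|_F .$$
This $g_t$ agrees with (3).

For $c\in\mathbb R^U$, let $T_c$ be the $N\times N$ matrix with columns $E_tc$. Thus $(T_cx)_s=\sum_uc_ux_{s+u}$, with $x$ extended by zero in (W), and $\|T_c\|\le\|c\|_1$.

**Lemma 1.** *In both settings,*
$$\|P_tc\|\le\|Zc\|,\qquad\sum_t\|P_tc\|^2\le|U|\,\|Zc\|^2,\qquad\|g\|^2\le|U|\tau .$$
*In (P), the first two bounds also hold for $P_t^T$, and $\sum_t\pi_t^2\le|U|\tau$.*

*Proof.* The first two bounds follow from $(P_tc)_u=(Zc)_{t-u}$. Since $g_t=\sum_u(ZS)_{t-u,u}$, Cauchy–Schwarz gives $\|g\|^2\le|U|\,\|ZS\|_F^2$.

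In (P), all the matrices $T_c$ and their transposes commute. Hence $\|T_c^Ty\|=\|T_cy\|=\|Zc\|$. As $(P_t^Tc)_u=(T_c^Ty)_{t+u}$, the bounds for $P_t^T$ follow.

Let $c_i$ be the columns of $S^{1/2}$, and put $K=\sum_iT_{c_i}^TT_{c_i}$. Then $c_i^TP_tc_j=(T_{c_i}^TT_{c_j}y)_t$ and $g=Ky$. By commutativity,
$$\sum_t\pi_t^2=\sum_{i,j}\|T_{c_i}^TT_{c_j}y\|^2=y^TK^2y=\|g\|^2.\qquad\square$$

**Lemma 2.** *In (W), for each $c$ there are matrices $B_c^\circ$ and $B_c^\partial$ such that, for all $x\in\mathbb R^\Lambda$,*
$$\|T_c^Tx\|^2\le\|B_c^\circ x\|^2+\|B_c^\partial x\|^2,\qquad\|B_c^\circ Z\|_F^2\le|U|\,\|Zc\|^2,\qquad\|B_c^\partial\|_F^2\le b\|c\|^2.\tag{5}$$
*Let $(\xi_i,c_i)$ be orthonormal eigenpairs of $S$. For an integer $h\ge1$, put $w_{ij}=\max(\xi_i,\xi_j)^h\min(\xi_i,\xi_j)$. Then*
$$\sum_t\sum_{i,j}w_{ij}(c_i^TP_tc_j)^2\le(2|U|+b)\operatorname{tr}S^h.\tag{6}$$
*In particular, $\sum_t\pi_t^2\le(2|U|+b)\tau$.*

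*Proof.* Define $B_c$ on $\ell^2(\mathbb Z^\nu)$ by $(B_cx)_s=\sum_uc_ux_{s+u}$. This operator is normal. For $x$ supported on $\Lambda$, we therefore have $\|T_c^Tx\|\le\|B_c^Tx\|=\|B_cx\|$, and $B_cx$ is supported on $\Lambda^+$.

Restrict the columns of $B_c$ to $\Lambda$. Let $B_c^\circ$ consist of the rows in $\Lambda^\circ$, and $B_c^\partial$ of the other $b$ rows in $\Lambda^+$. Each row has norm at most $\|c\|$, and $(B_c^\circ Z)_{s,u}=(Zc)_{s+u}$. This proves (5).

Put $m_{ij}=\sum_t(c_i^TP_tc_j)^2=\|T_{c_i}^TZc_j\|^2$. Lemma 1 gives $\sum_im_{ij}\le|U|/\xi_j$. So the pairs with $\xi_j\ge\xi_i$ contribute at most $|U|\operatorname{tr}S^h$ to (6). For fixed $i$, (5) gives
$$\sum_{j:\,\xi_j<\xi_i}\xi_jm_{ij}\le\xi_i\|B_{c_i}^\circ Z\|_F^2+\|B_{c_i}^\partial ZS^{1/2}\|_F^2\le|U|+b .$$
Multiply by $\xi_i^h$ and sum over $i$. The last claim is the case $h=1$. $\square$

### A.2 Proof of Proposition 1

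Take $U=L$, and let $x_t^T$ be row $t$ of $X$. Differentiating the normal equations gives
$$\partial_t\hat\beta=S\{E_t^Tr+X^T(e_t-E_t\hat\beta)\}.$$
Since $x_t$ does not contain $y_t$, we have $l(t)=x_t^T\partial_t\hat\beta$, which is (1).

In (P), put $A=I-T_{\hat\beta}$, so that $r=Ay$. The entries of $X^TAe_t$ are $(A^Ty)_{t+u}$, and $\|A^Ty\|=\|r\|$. Hence each of the two vectors in braces has squared norms summing over $t$ to $d\|r\|^2$. Also $\sum_t\|Sx_t\|^2\le\operatorname{tr}S$. Cauchy–Schwarz gives (2). $\square$

### A.3 Proof of Theorem 1

By scaling, let $M=1$. Use Section A.1 with $U=L_0$ and $\lambda=25$. Put
$$s=y-f,\qquad\zeta=\|s\|,\qquad\rho^2=\frac1{S_{00}}=a^TGa=\min_{c_0=1}c^TGc,\qquad v=\zeta\sqrt{\tau/k}.$$
Then $|s_t|\le1$ and $\kappa=\tau\rho^2/k$. Since $I\preceq\tau G$, we have $Z^TZ\succeq(1-25\tau)G$ and
$$\|r\|\le\rho,\qquad\|a\|\le\rho\sqrt\tau,\qquad\mathrm{RSS}\ge(1-25\tau)_+\,\rho^2.\tag{7}$$
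We may assume $\zeta^2\ge192k$ in (P) and $\zeta^2\ge1000b$ in (W), since otherwise the claim holds.

In a term indexed by $t$, a prime denotes evaluation at the image $y-s_te_t$. Step 3 of Algorithm 1 ensures $s_tF_t'\ge-1/N$, so
$$\sum_ts_tr_t'+\omega\sum_ts_t\kappa'g_t'\ge-1.\tag{8}$$
We bound both sums from above.

*Step 1: changing one pixel.* We have
$$G'=G-\Delta,\qquad\Delta=s_t(P_t+P_t^T)-s_t^2\Pi_t .$$
Put $D=S^{1/2}\Delta S^{1/2}$. Since $\|P_tS^{1/2}\|\le1$ and $\|S^{1/2}\|\le1/5$, we get $\|D\|\le11/25<1/2$. Therefore
$$\tfrac23S\preceq S'\preceq2S,\qquad\kappa/3\le\kappa'\le3\kappa.\tag{9}$$

*Step 2: the correction.* Let $\tau_t=\operatorname{tr}(\Pi_tS)$. From $P_t'=P_t-s_t\Pi_t$ we obtain
$$2s_tg_t'=\operatorname{tr}(\Delta S')-s_t^2\operatorname{tr}(\Pi_tS').$$
The first term satisfies
$$\operatorname{tr}(\Delta S')=\operatorname{tr}\{D(I-D)^{-1}\}\le\operatorname{tr}D+2\|D\|_F^2,$$
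where
$$\operatorname{tr}D=2s_tg_t-s_t^2\tau_t,\qquad\|D\|_F^2\le8\pi_t^2+\tfrac2{25}s_t^2\tau_t .$$
Using (9) and $1+\frac23-\frac4{25}\ge\frac32$, we find
$$s_tg_t'\le|s_tg_t|+8\pi_t^2-\tfrac34s_t^2\tau_t .$$
Multiply by $\kappa'$ and sum. By (9) and Lemma 1,
$$\sum_ts_t\kappa'g_t'\le\kappa\Big(3\zeta\sqrt{k\tau}+24\sum_t\pi_t^2-\frac14\sum_ts_t^2\tau_t\Big).$$

In (P), $\sum\pi_t^2\le k\tau$ and $\sum s_t^2\tau_t=\zeta^2\tau$. In (W), Lemma 2 and $k\le2b$ give $\sum\pi_t^2\le5b\tau$, while $\sum s_t^2\tau_t\ge(\zeta^2-b)\tau$. In both settings, the assumed lower bound on $\zeta^2$ yields
$$\sum_ts_t\kappa'g_t'\le k\kappa\,(3v-v^2/8).\tag{10}$$

*Step 3: the residual.* Let $S_\circ$ be the inverse of the $L\times L$ block of $G$, padded with a zero row and column. Then $0\preceq S_\circ\preceq S$.

The vectors $Ga$ and $G'a'$ are multiples of $\iota$, and $a_0=a_0'=1$. Hence $a'-a=S_\circ'\Delta a$. Writing $z_t^T$ for row $t$ of $Z$, we get
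$$r_t'=(z_t-s_t\iota)^Ta'=r_t-s_t+z_t^TS_\circ'\Delta a.\tag{11}$$
We claim that
$$\sum_t|z_t^TS_\circ'\Delta a|\le\omega k(4+2v)\sqrt\kappa.\tag{12}$$

In (P), Lemma 1 applies to both $P_t$ and $P_t^T$, so $\|S^{1/2}\Delta\|\le11/5$. It follows that
$$\|S_\circ\Delta\|\le\|S_\circ^{1/2}\|\,\|S^{1/2}\Delta\|<1/2 .$$
The identity $S_\circ'=S_\circ+S_\circ\Delta S_\circ'$ now gives $\|S_\circ'z_t\|\le2\|S_\circ z_t\|$. Moreover,
$$\sum_t\|S_\circ z_t\|^2\le\operatorname{tr}(S_\circ GS_\circ)\le\tau,\qquad\|\Delta a\|\le\|P_ta\|+\|P_t^Ta\|+|s_t|\,\|a\| .$$
By Cauchy–Schwarz, Lemma 1 and (7), the left side of (12) is at most
$$2\sqrt\tau\,\big(2\rho\sqrt k+\zeta\rho\sqrt\tau\big)=k(4+2v)\sqrt\kappa .$$

In (W), the relation $S_\circ'\preceq2S$ bounds each term of (12) by $2\|S^{1/2}z_t\|\,\|S^{1/2}\Delta a\|$. We have
$$\sum_t\|S^{1/2}z_t\|^2\le k,\qquad\sum_t\|S^{1/2}P_ta\|^2\le k\tau\rho^2,$$
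$$\sum_t\|S^{1/2}P_t^Ta\|^2=\|S^{1/2}Z^TT_a\|_F^2\le k\|a\|_1^2\le k^2\tau\rho^2 .$$
The left side of (12) is therefore at most
$$2\sqrt k\,\big(2k\rho\sqrt\tau+\zeta\rho\tau\big)\le k^2(4+2v)\sqrt\kappa .$$
This proves (12).

*Step 4: conclusion.* Combining (8) and (10)–(12) gives
$$\zeta^2-\zeta\rho\le1+\omega k\{(4+2v)\sqrt\kappa+\kappa(3v-v^2/8)\}.$$
Now use $\zeta^2-\rho^2\le2(\zeta^2-\zeta\rho)$, together with $\mathrm{RSS}\ge\rho^2-25k\kappa$ from (7):
$$\frac{\zeta^2-\mathrm{RSS}}{\omega k}\le2+(8+4v)\sqrt\kappa+\kappa(25+6v-v^2/4).\tag{13}$$
There are three cases.

- If $v\ge40$, the right side of (13) is at most $2+5v\sqrt\kappa-v^2\kappa/16\le102$.
- If $v<40$ and $\rho<\zeta$, then $\sqrt\kappa<v<40$. The right side of (13) is again bounded by an absolute constant.
- If $v<40$ and $\rho\ge\zeta$, then (7) gives $\zeta^2-\mathrm{RSS}\le25\tau\zeta^2=25v^2k\le40000k$.

In every case $\zeta^2\le\mathrm{RSS}+C\omega k$. Since $k\le2d$, the theorem follows. $\square$

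### A.4 Proof of Theorem 2

(a) Let the pixels be independent uniform signs. Every blind-spot predictor has expected loss at least $N$.

Put $c_u=\sum_ty_ty_{t+u}$ and $c=(c_u)_{u\in L}=X^Ty$. For $u\ne0$, we have $N\le\mathbb Ec_u^2\le2N$. Also $(X^TX)_{u,w}=c_{u-w}$.

For distinct $u,w\in L$, a term in the expansion of $c_uc_wc_{u-w}$ has nonzero mean only if its three pairs of sites form a triangle. There are $N$ choices for the first index, at most four for the second and at most two for the third. Hence
$$\mathbb E\|Xc\|^2\le2N^2d+8Nd^2\le10N^2d .$$
Taking $\beta=c/(10N)$ gives $\mathbb E\,\mathrm{RSS}\le N-d/5+d/10$. The expected regret is therefore at least $d/10$.

(b) Let the first channel consist of independent uniform signs, and let the second be the indicator of one row. The $L$-shifts of the second channel include the indicators of all rows. So they fit exactly every image that is constant along rows, including the second channel itself.

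Each pixel of the first channel equals its row sum minus the other pixels in its row. Thus this channel is also fitted exactly, and $\mathrm{RSS}=0$. Every blind-spot predictor has expected loss at least $n^2\ge d^2/4$. $\square$

### A.5 Proof of Corollary 1

Every square-integrable blind-spot predictor $f$, including $X\beta$ for fixed $\beta$, satisfies
$$\mathbb E\|y-f\|^2=\mathbb E\|\varepsilon\|^2+\mathbb E\|f-\mu\|^2.\tag{14}$$
Part (a) follows from Theorem 1(a) and $\mathbb E\,\mathrm{RSS}\le\min_\beta\mathbb E\|y-X\beta\|^2$.

For (b), correct specification gives $\|\hat y-\mu\|^2=\|\varepsilon\|^2-\mathrm{RSS}$. Apply Algorithm 1 with $J_t=[\mu_t-M/2,\mu_t+M/2]$, which does not depend on $y_t$. By (14),
$$\mathbb E\|\hat y-\mu\|^2\le\mathbb E\big(\|y-f\|^2-\mathrm{RSS}\big).$$
In the bounded case, take $M=2K$ and apply Theorem 1(a).

In the other case, take $M=4K\sqrt{\log(2N)}$. Theorem 1(a) applies outside the event $\{\max_t|\varepsilon_t|>M/2\}$, which has probability at most $(2N)^{-3}$. Since $|y_t-f_t|\le|\varepsilon_t|+M/2$ always holds, Cauchy–Schwarz bounds the contribution of this event by $CM^2N^{-1/2}$. $\square$

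### A.6 Proof of Theorem 3

Use Section A.1 with $U=L$ and $\lambda>0$. We apply Stein's identity
$$\mathbb E\langle\varepsilon,V(y)\rangle=\sigma^2\,\mathbb E\sum_t\partial_tV_t(y).\tag{15}$$
It is valid for all the vector fields below, because they and their derivatives are smooth and of polynomial growth.

We have
$$\partial_tg_t=\tau-\operatorname{tr}\{P_tS(P_t+P_t^T)S\}\ge\tau-2\pi_t^2 .$$
By Lemma 1 and (15),
$$\sigma^2(N-2d)\,\mathbb E\tau\le\mathbb E\langle\varepsilon,g\rangle\le(N\sigma^2d\,\mathbb E\tau)^{1/2}.$$
Thus $\mathbb E\tau\le\gamma^2d/(N\sigma^2)$. Letting $\lambda\downarrow0$ proves the first claim and shows that $X$ has full rank almost surely.

Next apply (15) and (2) to the ridge fit, and let $\lambda\downarrow0$. Fits and residuals have norm at most $\|y\|$, so dominated convergence gives
$$\mathbb E\langle\varepsilon,\hat y\rangle\le2\sigma^2\Big(d\cdot\frac{\gamma^2d}{N\sigma^2}\cdot\mathbb E\,\mathrm{RSS}\Big)^{1/2}\le2\gamma d\sigma\sqrt R.\tag{16}$$
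The second claim follows from (14), (16), $\mathbb E\langle\varepsilon,\mu\rangle=0$ and the identity
$$\|\hat y-\mu\|^2=\mathrm{RSS}-\|\varepsilon\|^2+2\langle\varepsilon,\hat y-\mu\rangle .$$

Under correct specification, $R=\sigma^2$ and $\|\hat y-\mu\|^2=\langle\varepsilon,\hat y-\mu\rangle$. So (16) gives the third claim. The last follows by Cauchy–Schwarz from $\|\hat\beta-\beta^*\|^2\le\|\hat y-\mu\|^2\operatorname{tr}(X^TX)^{-1}$. $\square$

### A.7 Proof of Theorem 4

Again take $U=L$ and $\lambda>0$. Here $\varepsilon=\sigma^2Q(y_\Lambda-\mathbb Ey_\Lambda)$. Hence (15) holds, $\mathbb E\|\varepsilon\|^2=N\sigma^2$, and $\operatorname{Cov}(\varepsilon)\preceq\Gamma\sigma^2I$.

*Step 1: inverse moments.* For an integer $1\le h\le h_0$, put $V_t=\operatorname{tr}(P_tS^h)$. Then
$$\partial_tV_t=\operatorname{tr}(\Pi_tS^h)-\sum_{\ell=1}^h\operatorname{tr}\{P_tS^\ell(P_t+P_t^T)S^{h+1-\ell}\}.$$
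In the eigenbasis of $S$, each subtracted term is at most $2\sum_{i,j}w_{ij}(c_i^TP_tc_j)^2$. By (6) and $d\le b$,
$$\sum_t\partial_tV_t\ge(N-b-6hb)\operatorname{tr}S^h\ge\tfrac N2\operatorname{tr}S^h .$$

Let $\mathcal E=\sum_t\varepsilon_tE_t$. The singular values of $XS^h$ are bounded by the corresponding numbers $\xi_i^{h-1/2}$. Hölder's inequality for Schatten norms gives
$$\langle\varepsilon,V\rangle=\operatorname{tr}(\mathcal E^TXS^h)\le\|\mathcal E\|_{(2h)}(\operatorname{tr}S^h)^{1-1/(2h)}.$$
Applying (15) and Hölder's inequality for expectations, we obtain
$$\mathbb E\operatorname{tr}S^h\le\Big(\frac2{N\sigma^2}\Big)^{2h}\mathbb E\|\mathcal E\|_{(2h)}^{2h}.\tag{17}$$

The noncommutative Khintchine inequality states that a centered symmetric matrix $Y$ with jointly Gaussian entries satisfies $\mathbb E\operatorname{tr}Y^{2h}\le(2h-1)^h\operatorname{tr}\{(\mathbb EY^2)^h\}$; see van Handel (2017). Apply it to the symmetric dilation of $\mathcal E$, using
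$$\mathbb E\,\mathcal E^T\mathcal E\preceq\Gamma\sigma^2NI_d,\qquad\mathbb E\,\mathcal E\mathcal E^T\preceq\Gamma\sigma^2dI_N .$$
Since $d\le N$, this gives $\mathbb E\|\mathcal E\|_{(2h)}^{2h}\le2d(2h\Gamma\sigma^2N)^h$. For $h=1$, we have directly $\mathbb E\|\mathcal E\|_F^2\le dN\sigma^2$. Taking $h=1$ and $h=h_0$ in (17) yields
$$\mathbb E\tau\le\frac{4d}{N\sigma^2},\qquad\mathbb E\|S\|\le\frac{8e\,h_0\Gamma}{N\sigma^2}.\tag{18}$$

*Step 2: the fitted noise.* Put $H=XSX^T$, $c=SX^T\varepsilon$ and $\mathcal R=\mathbb E\,\varepsilon^TH\varepsilon$. Differentiating as in Section A.2 gives
$$\sum_t\partial_t(H\varepsilon)_t=\sum_tx_t^TSE_t^T(I-H)\varepsilon+\sigma^2\operatorname{tr}(HQ)-\operatorname{tr}(HT_c).$$
The first term is at most $\sqrt{d\tau}\,\|\varepsilon\|$, and the second is at most $\Gamma d$. For the third, (5) gives
$$|\operatorname{tr}(HT_c)|\le\|B_c^\circ H\|_{(1)}+\|B_c^\partial H\|_{(1)}\le\|B_c^\circ X\|_F\|SX^T\|_F+\|B_c^\partial\|_F\|H\|_F .$$
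This is at most $\sqrt{d\tau}\,\|\varepsilon\|+\sqrt{bd}\,\|c\|$. Also $\|c\|^2\le\|S\|\,\varepsilon^TH\varepsilon$.

By (15), (18), Cauchy–Schwarz and $8e\,h_0b/N<2$,
$$\mathcal R\le(\Gamma+4)\sigma^2d+\sqrt{2\Gamma\sigma^2d\,\mathcal R}\le(2\Gamma+4)\sigma^2d+\mathcal R/2 .$$
Hence $\mathcal R\le(4\Gamma+8)\sigma^2d$.

As $\lambda\downarrow0$, the matrix $H$ increases to the projection $H_0$ onto the column space of $X$. The first claim follows from
$$\|\hat y-\mu\|^2=\min_\beta\|X\beta-\mu\|^2+\|H_0\varepsilon\|^2 .$$
By monotone convergence, (18) also holds at $\lambda=0$. Under correct specification, $\|\hat\beta-\beta^*\|^2\le\|S\|\,\|H_0\varepsilon\|^2$. Cauchy–Schwarz, $\Gamma\ge1$ and $96e<17^2$ give the second claim. $\square$

### A.8 Proof of Corollary 2

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat y_i-\mu\|^2\le\theta_i$ for all $i\ge j^*$. On this event, for $i>j^*$,
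$$\mathrm{RSS}_{j^*}-\mathrm{RSS}_i\le\|\varepsilon\|^2-\mathrm{RSS}_i=\|\hat y_i-\mu\|^2\le\theta_i .$$
Hence $\hat\jmath\le j^*$. By nesting, $\|\hat y_{\hat\jmath}-\hat y_{j^*}\|^2=\mathrm{RSS}_{\hat\jmath}-\mathrm{RSS}_{j^*}\le\theta_{j^*}$. The triangle inequality completes the proof. $\square$

## References

Azoury, K. S. and Warmuth, M. K. (2001), "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, 43, 211–246.

Besag, J. (1974), "Spatial interaction and the statistical analysis of lattice systems," *Journal of the Royal Statistical Society, Series B*, 36, 192–236.

Besag, J. (1975), "Statistical analysis of non-lattice data," *The Statistician*, 24, 179–195.

Chatterjee, S. (2007), "Estimation in spin glasses: A first step," *The Annals of Statistics*, 35, 1931–1946.

Comets, F. and Janžura, M. (1998), "A central limit theorem for conditionally centred random fields with an application to Markov fields," *Journal of Applied Probability*, 35, 608–621.

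Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. (2021), "Learning Ising models from one or multiple samples," in *ACM Symposium on Theory of Computing*, arXiv:2004.09370.

Efron, B. (2004), "The estimation of prediction error: Covariance penalties and cross-validation," *Journal of the American Statistical Association*, 99, 619–632.

Efron, B. and Morris, C. (1972), "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, 59, 335–347.

Forster, J. and Warmuth, M. K. (2002), "Relative expected instantaneous loss bounds," *Journal of Computer and System Sciences*, 64, 76–102.

Guyon, X. (1995), *Random Fields on a Network*, Springer.

Huang, J., Kang, X., Huang, Q., Li, M., Meng, C., and Zhang, J. (2025), "Efficient approximation of leverage scores in two-dimensional autoregressive models with application to image anomaly detection," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2025.2505732.

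Krull, A., Buchholz, T.-O., and Jug, F. (2019), "Noise2Void: Learning denoising from single noisy images," in *IEEE Conference on Computer Vision and Pattern Recognition*.

Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018), "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution," *The Annals of Statistics*, 9, 1135–1151.

van Handel, R. (2017), "Structured random matrices," in *Convexity and Concentration*, Springer, 107–156.

Verzelen, N. (2010a), "Adaptive estimation of stationary Gaussian fields," *The Annals of Statistics*, 38, 1363–1402.

Verzelen, N. (2010b), "Data-driven neighborhood selection of a Gaussian field," *Computational Statistics & Data Analysis*, 54, 1355–1371.

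Vovk, V. (2001), "Competitive on-line statistics," *International Statistical Review*, 69, 213–248.

Vovk, V., Takemura, A., and Shafer, G. (2005), "Defensive forecasting," in *International Workshop on Artificial Intelligence and Statistics*.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005), "Universal discrete denoising: Known channel," *IEEE Transactions on Information Theory*, 51, 5–28.

Whittle, P. (1954), "On stationary processes in the plane," *Biometrika*, 41, 434–449.
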